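# Vanishing leverage and slow convergence in quasi-likelihood inference for misspecified EGARCH(1,1) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Gaussian quasi-likelihood estimator of the EGARCH(1,1) model for stationary ergodic data with a logarithmic moment. We impose no invertibility constraint, but work on an explicit parameter domain where a good fit forces stability. If runs of large returns of the same sign are not extremely unlikely, the estimated leverage $(|\hat\gamma_n|-\hat\delta_n)^+$ tends to zero almost surely. This happens even for an EGARCH process with leverage observed with an arbitrarily small Gaussian noise. Suppose next that the data have bounded conditional variance, and that the best forecast is a strict boundary minimum of the risk which contracts in conditional mean. Then the estimator is not $\sqrt n$-consistent. For Gaussian-type conditional tails, the estimated leverage times $\sqrt{\log n}$ tends to a positive constant. For regular conditional tails of power index $\nu>2$, it has a Weibull limit at the rate $n^{1/\nu}/\log n$.

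*AMS subject classifications:* Primary 62F12; secondary 62M10, 60G70, 60H25.

*Keywords:* EGARCH, leverage, misspecification, invertibility, stochastic recurrence equation, extreme values.

## 1. Introduction

Nelson (1991) introduced the EGARCH model to let good and bad news act differently on volatility. To fit its first order version to returns $(X_t)$, one runs the Stochastic Recurrence Equation (SRE)
$$g_{t+1}=\alpha+\beta g_t+(\gamma X_t+\delta|X_t|)e^{-g_t/2},\qquad \theta=(\alpha,\beta,\gamma,\delta),\tag{1}$$
from an initial value $\hat g_0=g$. This gives forecasts $\hat g_t$ of the log-volatility. The estimator $\hat\theta_n$ minimizes the quasi-likelihood (QLIK) criterion
$$\hat S_n(\theta,g)=\frac1{2n}\sum_{t=0}^{n-1}\big(X_t^2e^{-\hat g_t}+\hat g_t\big).$$
The model is asymmetric when $\gamma\ne0$. We say that it has *leverage* when $\delta<|\gamma|$, so that large returns of one sign lower the forecast; see Martinet and McAleer (2015) for the distinction. Our subject is
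$$\ell_n=|\hat\gamma_n|-\hat\delta_n .$$

The theory of this estimator was developed inside the cone $\mathcal C=\{\delta\ge|\gamma|\}$, which excludes leverage. There (1) preserves a half-line, on which the contraction theorem of Bougerol (1993) can be applied. Straumann and Mikosch (2006) obtained consistency under a uniform contraction condition. Wintenberger and Cai (2011) weakened it to continuous invertibility and studied asymptotic normality. Wintenberger (2013) turned it into an empirical constraint, and Blasques et al. (2018) extended that method to misspecified models. Sorokin (2011) found non-invertible models inside $\mathcal C$. Wintenberger (2013) noted that the recursion may run off to $-\infty$ outside $\mathcal C$.

In applications the constraint $\theta\in\mathcal C$ is usually not imposed, and the data do not follow the model exactly. Wintenberger and Cai warned that unconstrained fits lack an asymptotic justification. We determine what such a fit does.

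First, the cone is forced by the problem. Under a weak condition **(RU)** on runs, and for data with finite variance, the forecasting risk is finite exactly on $\mathcal C$ (Theorem 1). The condition covers the usual GARCH and stochastic volatility processes. It also covers any stationary process with a logarithmic moment once Gaussian noise is added.

Second, the estimator is driven into the cone. This does not follow from Theorem 1, because a parameter chosen after seeing the sample might avoid the rare events that make the risk infinite. We exclude this on an explicit domain $\mathcal D(c)$, where every filter that fits well is stable. There $\ell_n^+\to0$ almost surely under **(RU)** (Theorem 2). The estimated asymmetry need not vanish.

Third, the convergence is slow when the data favour leverage. Suppose that the best forecast is a strict minimum on the boundary of $\mathcal C$ and contracts in conditional mean, and that the conditional variance is bounded. Under the precise form of these assumptions given in Section 3.2, Theorem 3 yields:

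| Conditional right tail | Behaviour of $\ell_n$ |
|---|---|
| no further condition | $\sqrt n\,\ell_n\to\infty$ a.s. |
| $\exp(-(x/\tau)^\nu)$, see **(TE)** | $(\log n)^{1/\nu}\ell_n$ tends a.s. to a positive constant |
| $x^{-\nu}$, see **(TP)** | $n^{1/\nu}\ell_n/\log n$ has a Weibull limit |

The estimator takes as much leverage as the worst episode of the sample allows. In the last two cases the fitted filter therefore breaks down on a sample of length $n^{1+\eta}$, for any $\eta>0$. The fit constrained to $\mathcal C$ does not (Corollary 1).

Three ideas come from elsewhere. McGoff and Nobel (2020) analyse empirical risk minimization through joinings. Lemma 2 is an elementary instance of the principle that contracting invariant measures depend only on the past; see Ledrappier (1986) and Crauel (1990). The constant in the light-tailed case is a quasi-potential in the sense of Freidlin and Wentzell (1998).

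Section 2 studies the stationary solutions of (1). Section 3 contains the results on inference and forecasting, and Section 4 the applications. The Weibull limit is proved in the Appendix.

## 2. Stationary solutions of the SRE

### 2.1. The data and the risk

Let $\mathcal G_t=\sigma(X_s,\,s\le t)$. We always assume

**(ST)** $(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $\mathbb E|\log|X_0||<\infty$.

Parameters lie in $\mathcal O=\mathbb R\times[0,1)\times\mathbb R^2$. The letter $C$ denotes constants that may change from line to line. For an orbit of (1) put
$$Z_t=X_te^{-g_t/2},\qquad W_t=\gamma Z_t+\delta|Z_t|,\qquad V_t=\frac{\partial g_{t+1}}{\partial g_t}=\beta-\frac{W_t}2 .$$
With $\psi(z)=z^2-1-\log z^2\ge0$ we have
$$X_t^2e^{-g_t}+g_t=1+\log X_t^2+\psi(Z_t),\qquad \psi(Z_t)\ge|g_t-\log X_t^2|-1.\tag{2}$$
We also use the coordinates $(\omega,\beta,a,b)$, where $\omega=\alpha/(1-\beta)$, $a=(\delta+\gamma)e^{-\omega/2}$ and $b=(\delta-\gamma)e^{-\omega/2}$. Then $\mathcal C=\{a\ge0,\,b\ge0\}$, and $y_t=g_t-\omega$ satisfies
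$$y_{t+1}=\beta y_t+(aX_t^++bX_t^-)e^{-y_t/2}.\tag{3}$$

**Definition 1.** A *solution* at $\theta$ is a stationary process $(X_t,g_t)$ that satisfies (1) and whose first component has the law of the data. Its *risk* is $\frac12\mathbb E[X_0^2e^{-g_0}+g_0]\in(-\infty,\infty]$. It is *non-anticipative* if $g_0$ and $(X_t)_{t\ge0}$ are independent given $\mathcal G_{-1}$. We write $S(\theta)$ for the infimum of the risks of non-anticipative solutions, with $\inf\emptyset=\infty$.

When the SRE is a contraction, the solution is unique and $S$ is the usual limit criterion.

### 2.2. Limits of fitted filters

**Lemma 1.** *Almost surely, the following holds for all choices of $(\theta_n,g^{(n)})$. If $\theta_n\to\theta\in\mathcal O$ and $\hat S_n(\theta_n,g^{(n)})\to L<\infty$ along a subsequence, then there is a solution at $\theta$ with risk at most $L$. It satisfies $\mathbb E|V_0|\le\limsup n^{-1}\sum_{t<n}|V_t|$, the right side being computed on the fitted orbits.*

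*Proof.* Work on the event where the empirical law of the shifts of $X$ converges to the law of $X$, and $n^{-1}\sum_{t<n}\log X_t^2\to\mathbb E\log X_0^2$. Put $\hat g_t=0$ outside $0\le t\le n$. Consider the empirical law, on $(\mathbb R^2)^{\mathbb Z}$, of the first $n$ shifts of $(X,\hat g)$.

By (2), the averages of $|\hat g_t-\log X_t^2|$ are bounded, so these laws are tight. Any limit is shift invariant and has the right first marginal. It satisfies (1) at $\theta$, by continuity of the recursion. The two inequalities follow because $\psi(Z_0)$ and $|V_0|$ are nonnegative and lower semicontinuous in $(X_0,g_0,\theta)$. ∎

Such a limit may anticipate the future, since $\theta_n$ depends on the whole sample. Stability rules this out.

**Lemma 2.** *An ergodic solution with finite risk and $\mathbb E|V_0|<1$ is non-anticipative.*

*Proof.* Finite risk gives $\mathbb E|W_0|<\infty$. Choose $\eta\in(0,1)$ such that $L_t=|V_t|+\eta|W_t|$ has mean less than 1. Then $\prod_{t<n}L_t\le(n^{-1}\sum_{t<n}L_t)^n\to0$ a.s.

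The difference $d_t$ between another orbit and $g_t$ satisfies $d_{t+1}=\beta d_t+W_t(e^{-d_t/2}-1)$. Hence $|d_{t+1}|\le L_t|d_t|$ whenever $|d_t|\le\eta$. So, almost surely, there is a rational $z$ whose orbit $\hat g_t(z)$ satisfies $\hat g_t(z)-g_t\to0$.

Let $f$ be bounded and Lipschitz, $H_0$ bounded and $\mathcal G_{-1}$-measurable, and $F_0$ a bounded function of $X_0,\dots,X_{k-1}$. Denote their shifts by $H_t$ and $F_t$. Almost surely, for all rational $z$,
$$\frac1n\sum_{t<n}f(\hat g_t(z))\,H_t\,\big(F_t-\mathbb E[F_t\mid\mathcal G_{t-1}]\big)\to0 .$$
Indeed, each residue class modulo $k$ gives a sequence of bounded martingale differences. We may therefore replace $\hat g_t(z)$ by $g_t$, and the ergodic theorem yields
$$\mathbb E\big[f(g_0)H_0\big(F_0-\mathbb E[F_0\mid\mathcal G_{-1}]\big)\big]=0.\tag{4}$$
By a monotone class argument this is the required conditional independence. ∎

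### 2.3. The domain of finite risk

**(RU)** For every $M>0$ and each sign, almost surely,
$$\exp(e^k)\,\mathbb P(\pm X_0\ge M,\dots,\pm X_{k-1}\ge M\mid\mathcal G_{-1})\to\infty\qquad(k\to\infty).$$

By the conditional Fatou lemma, it is enough to check **(RU)** with a larger $\sigma$-field in place of $\mathcal G_{-1}$.

**Theorem 1.** *Assume **(ST)**. If $\mathbb EX_0^2<\infty$, then $S<\infty$ on $\mathcal C$. If **(RU)** holds, then $S=\infty$ outside $\mathcal C$.*

*Proof.* Let $\theta\in\mathcal C$ and start (3) from 0. Then $0\le\hat y_t\le C\sum_{j\ge1}\beta^{j-1}|X_{t-j}|$. The averaged laws of the shifts of $(X,\hat y)$ are tight, and any limit is a solution with finite risk. These laws satisfy (4). The identity passes to the limit, since the law of $X$ is fixed and bounded functions of $X$ can be approximated in $L^1$ by continuous ones.

Now let $\theta\notin\mathcal C$. Changing the sign of the data if necessary, assume $a<0$. Suppose that a non-anticipative solution has finite risk. Then $\mathbb E|y_0|<\infty$ by (2).

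Choose $K>0$ with $\mathbb P(y_0\le K)>0$, and $M$ with $|a|M\ge\max(2,Ke^{K/2})$. Let $B_k=\{X_0,\dots,X_{k-1}\ge M\}$. On $B_k\cap\{y_0\le K\}$ we have $y_1\le0$, and then
$$-y_{j+1}/2\ge\exp(-y_j/2),\qquad 1\le j<k.$$
So $|y_k|$ exceeds a tower of exponentials, and $|y_k|\ge\exp(e^k)$ for large $k$. By non-anticipation,
$$\mathbb E|y_0|=\mathbb E|y_k|\ge\mathbb E\big[\mathbf 1\{y_0\le K\}\exp(e^k)\,\mathbb P(B_k\mid\mathcal G_{-1})\big].$$
The right side tends to infinity by Fatou's lemma, a contradiction. ∎

## 3. Statistical inference without an invertibility constraint

Let $\Theta\subset\mathcal O$ be compact. We minimize $\hat S_n$ over $\Theta\times G$. Here $G$ is either a single point (a fixed initial value) or $\mathbb R$ (an estimated one). A minimizer exists by (2).

### 3.1. Strong consistency and vanishing leverage

Let $p_\pm=\mathbb P(\pm X_0>0)$. Define $\mathcal D(c)$ as the set of $\theta\in\mathcal O$ such that, for some $\lambda>0$,
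$$p_+\chi(\delta+\gamma)+p_-\chi(\delta-\gamma)+\lambda c<1,\qquad \chi(s)=\sup_{z>0}\big\{|\beta-sz/2|-\lambda\psi(z)\big\}.\tag{5}$$
This condition is explicit. Indeed
$$\chi(s)=\max\Big\{\beta+\lambda\psi^*\Big(\frac{-s}{2\lambda}\Big),\ -\beta+\lambda\psi^*\Big(\frac s{2\lambda}\Big)\Big\},$$
where $\psi^*(u)=z^2-1+2\log z$ with $z=(u+\sqrt{u^2+16})/4$. Our self-stabilization assumption is

**(SS)** $\Theta\subset\mathcal D(c)$, for a finite $c$ such that $\limsup_n2\min\hat S_n\le1+\mathbb E\log X_0^2+c$ a.s.

One benchmark forecast is enough to find $c$. If $\Theta$ contains a constant forecast, with $\gamma=\delta=0$ and $\omega=\log\mathbb EX_0^2$, then any $c\ge\log\mathbb EX_0^2-\mathbb E\log X_0^2$ will do.

**Remark 1.** For $p_\pm=1/2$, the domain $\mathcal D(2)$ contains all constant forecasts and the box
$$0.85\le\beta\le0.985,\qquad-0.04\le\delta+\gamma\le0.5,\qquad0.2\le\delta-\gamma\le0.5.\tag{6}$$
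For the box, take $\lambda=0.01$. The function $\psi^*$ is increasing, with $\psi^*(2)<2.59$, $\psi^*(-10)<-4.25$ and $\psi^*(25)<163$. So the left side of (5) is at most $\beta+0.0117$.

**Theorem 2.** *Assume **(ST)** and **(SS)**. The following holds almost surely.*

1. *Every limit point of $(\hat\theta_n)$ satisfies $S<\infty$. In particular $\ell_n^+\to0$ under **(RU)**.*
2. *Suppose that $G=\mathbb R$, or that $G=\{g\}$ and $\hat S_n(\theta^*,g)\to S(\theta^*)$ a.s. for some minimizer $\theta^*$ of $S$ on $\Theta$. Then $\min\hat S_n\to\min_\Theta S$, and every limit point of $(\hat\theta_n)$ has a non-anticipative solution with risk $\min_\Theta S$.*

*Proof.* Take a subsequence along which $\hat\theta_n\to\theta$ and $\min\hat S_n\to L$. Lemma 1 gives a solution at $\theta$ with risk at most $L$. As $X$ is ergodic, almost all its ergodic components are solutions. One of them has risk at most $L$.

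For this component, (2) and **(SS)** give $\mathbb E\psi(Z_0)\le c$. On $\{\pm X_0>0\}$ we have $|V_0|\le\chi(\delta\pm\gamma)+\lambda\psi(Z_0)$. Hence $\mathbb E|V_0|<1$ by (5), and the component is non-anticipative by Lemma 2. Thus $S(\theta)\le L$. With Theorem 1, this proves part 1.

For part 2 it remains to show that $\limsup\min\hat S_n\le\inf_\Theta S$. In the second case this follows from the hypothesis. Let $G=\mathbb R$. Any solution has an ergodic component of no larger risk. By the ergodic theorem, for almost every $X$ there is an initial value from which the criterion converges to the risk of that component. ∎

**Remark 2.** The same argument applies to any estimator with values in any compact $\Theta\subset\mathcal O$. Under **(RU)**, if its criterion stays bounded and $\limsup n^{-1}\sum_{t<n}|V_t|<1$, then all its limit points lie in $\mathcal C$. The last inequality is weaker than the empirical version of the condition $\mathbb EV_0^2<1$ of Wintenberger and Cai (2011).

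### 3.2. The rate of convergence

From now on the initial value is fixed and omitted from the notation. We consider data whose best forecast lies on the boundary of $\mathcal C$.

**(BD)** $S$ has a unique minimizer $\theta^*$ on $\Theta$. It is interior to $\Theta$, and $\delta^*=-\gamma^*>0$.

Thus $a^*=0$, $b^*>0$ and $0<\beta^*<1$. Let $\Lambda^{(r)}$ be the Lipschitz coefficient on $[0,\infty)$ of the map $y_0\mapsto y_r$ defined by (3) at $\theta^*$. The next assumption includes a conditional form of the usual contraction condition, at this single point.

**(MC)** For some $r\ge1$, $\rho<1$ and $c_1>0$, almost surely,
$$\mathbb E[\Lambda^{(r)}\mid\mathcal G_{-1}]\le\rho,\qquad\mathbb E[X_0^2\mid\mathcal G_{-1}]\le C,\qquad\mathbb P(X_0\le-c_1\mid\mathcal G_{-1})\ge c_1 .$$

Every solution at $\theta^*$ satisfies $y_0\ge(\beta^*)^ky_{-k}$, hence $y_0\ge0$. By **(MC)**, $y_0$ is then the limit in probability of the orbit started from 0 at time $-k$. So there is exactly one solution $y^*=g^*-\omega^*$, and $y_t^*$ is $\mathcal G_{t-1}$-measurable. The expected score in the direction of $a$ is
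$$\mu=\frac12\,\mathbb E\Big[(1-X_0^2e^{-g_0^*})\sum_{j\ge1}X_{-j}^+e^{-y^*_{-j}/2}\,V^*_{-j+1}\cdots V^*_{-1}\Big].$$
The proof of Lemma 3 shows that it is finite. We assume that the data strictly favour leverage:

**(LV)** $\mu>0$.

We treat two kinds of tails. The limits, as $x\to\infty$, are uniform outside a null set.

**(TE)** $\log\mathbb P(X_0>x\mid\mathcal G_{-1})\sim-(x/\tau)^\nu$, for constants $\tau,\nu>0$.

**(TP)** $x^\nu\,\mathbb P(X_0>x\mid\mathcal G_{-1})\to\tau_0$, where $\nu>2$ and the random variable $\tau_0$ is bounded away from $0$ and $\infty$. Moreover $\mathbb P(X_0>0\mid\mathcal G_{-1})=p_+$, and $X_0$ has a uniformly bounded density given $\mathcal G_{-1}$.

Under **(TE)** the limit involves the controlled recursion
$$z_{j+1}=\beta^*z_j-u_je^{-z_j/2},\qquad u_j\ge0.\tag{7}$$
Its right side increases with $z_j$. Call $\sum u_j^\nu$ the energy of a control. Let $\mathcal E_K$ be the infimum of the energies of finite controls leading from 0 to $(-\infty,-K]$, and let $\mathcal E=\sup_K\mathcal E_K$.

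Controls bounded by $(1-\beta^*)e^{-1/2}$ keep $z_j\ge-1$, so $\mathcal E>0$. The control $v_l=(l+1)e^{-l/2}$ leads from $(-\infty,-l]$ into $(-\infty,-l-1]$, so $\mathcal E\le\sum_{l\ge0}v_l^\nu<\infty$.

**Theorem 3.** *Assume **(ST)**, **(SS)**, **(BD)**, **(MC)** and **(LV)**. Then $\hat\theta_n\to\theta^*$ a.s., and the following holds.*

1. *Almost surely $\liminf_n\ell_n\max_{t<n}X_t>0$. In particular $\sqrt n\,\ell_n\to\infty$ a.s.*
2. *Under **(TE)**,*
$$(\log n)^{1/\nu}\,\ell_n\to e^{\omega^*/2}\,\mathcal E^{1/\nu}/\tau\qquad a.s.$$
3. *Under **(TP)**, let $\kappa_-=1-1/\nu$ and $\kappa_+=\min(2/\nu,\kappa_-)$. For every $x>0$,*
$$\mathbb P\Big(\frac{n^{1/\nu}}{\log n}\,\ell_n>x\Big)\to\exp\Big(-x^\nu\,\big(p_+\kappa_+^{-\nu}+p_-\kappa_-^{-\nu}\big)\,\mathbb E\big[\tau_0e^{-\nu g_0^*/2}\big]\Big).$$

The proof uses three lemmas, in which **(ST)**, **(BD)** and **(MC)** are assumed. We restrict $\theta$ to a small neighbourhood of $\theta^*$ on which $\beta\le\bar\beta<1$. Choose $K_0\ge1+\sup|\hat y_0|$ so large that a return $X_t\le-c_1$ gives $y_{t+1}\ge-K_0$, whatever $y_t$ is. This is possible because $\beta y+bc_1e^{-y/2}$ is bounded below.

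Two facts follow directly from (3). First, for $K>0$,
$$y_t\ge-K\ \text{ and }\ a^-X_t^+\le(1-\bar\beta)Ke^{-K/2}\quad\Longrightarrow\quad y_{t+1}\ge-K.\tag{8}$$
Second, if an orbit stays above $-K$ from time $s$ to time $t-1$, then
$$-\bar\beta^{t-s}K-a^-e^{K/2}\sum_{j=s}^{t-1}\bar\beta^{t-1-j}X_j^+\ \le\ y_t\ \le\ \bar\beta^{t-s}y_s^++Ce^{K/2}\sum_{j=s}^{t-1}\bar\beta^{t-1-j}|X_j|.\tag{9}$$
Put $\Sigma_t=\sum_{j\ge1}\bar\beta^{j-1}|X_{t-j}|$, and define $\Sigma_t^+$ in the same way with $X^+$. For $T\le\infty$, let $\hat S_n^T$ be the criterion obtained when $X_t^+$ is replaced by $X_t^+\mathbf 1\{X_t\le T\}$ in the recursion (3) only.

The first lemma says that the score stays close to $\mu$ as long as the filter does not fall far.

**Lemma 3.** *There is $c_0>0$ such that, for every $K\ge K_0$, the following holds almost surely. Let $\theta_n\to\theta^*$ and $T_n\to\infty$ along a subsequence. Assume either*

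*(a) $a_n^-\min(T_n,\max_{t<n}X_t^+)\le c_0$, or*

*(b) **(TE)** holds, $T_n=\infty$, and $\min_{t\le n}\hat y_t(\theta_n)\ge-K$.*

*Then $\hat S_n^{T_n}(\theta_n)\to S(\theta^*)$ and $\partial_a\hat S_n^{T_n}(\theta_n)\to\mu$.*

*Proof.* **The criterion.** In case (a) take $K=K_0$. For small $c_0$, (8) gives $\hat y_t\ge-K$. So in both cases $-K\le\hat y_t\le K+C\Sigma_t$.

As in Lemma 1, the empirical laws of $(X,\hat y)$ are tight and their limits are solutions at $\theta^*$. They therefore converge to the law of $(X,y^*)$. The terms of the criterion are dominated by the integrable stationary sequence $C(1+X_t^2+\Sigma_t)$. The ergodic theorem gives uniform integrability, and the first claim follows.

**Products of derivatives.** Above $-K$ we have $|V_t|\le C(1+|X_t|)$. Put $\Pi_t=\prod_{j<r}C(1+|X_{t+j}|)$. For small $\zeta\in(0,1)$, let $\Lambda_t^\zeta\le\Pi_t$ be the supremum of $|V_t\cdots V_{t+r-1}|$ over orbits that start above $-\zeta$ and stay above $-K$. In this supremum the parameters are within $\zeta$ of $\theta^*$, and $a$ may vary with time.

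The product is jointly continuous in the starting point $y\in[-1,\infty]$, the parameters and the returns. So $(\Lambda_0^\zeta-\Lambda^{(r)})^+\to0$ as $\zeta\to0$, uniformly over bounded returns. As $\mathbb E[\Pi_0^2\mid\mathcal G_{-1}]\le C$, we can fix $\zeta$ such that
$$\mathbb E[\Lambda_t^\zeta\mid\mathcal G_{t-1}]\le\rho_1<1.$$
Choose $t_0$ with $\bar\beta^{t_0}K\le\zeta/2$.

In case (a), take $c_0\le(1-\bar\beta)e^{-K_0/2}\zeta/2$. Then $\hat y_t\ge-\zeta$ for $t\ge t_0$, by (9). Put $\Gamma_t=\Lambda^\zeta_t$ and $H_t=1$.

In case (b), put
$$\Gamma_t=\Lambda_t^\zeta+\Pi_t\mathbf 1\{\Sigma_t^+>M\},\qquad H_t=1+\lambda(\Sigma_t^+)^q,$$
with $q,\lambda,M$ to be chosen. For large $n$ and $t\ge t_0$, the inequality $\Sigma_t^+\le M$ implies $\hat y_t\ge-\zeta$, because $a_n\to0$. Fix $\tilde\beta\in(\bar\beta,1)$. Then $(\Sigma_{t+r}^+)^q\le(\tilde\beta\Sigma_t^+)^q+C_q(\sum_{j<r}X_{t+j}^+)^q$. All conditional moments of $X_t^+$ are bounded under **(TE)**, so
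$$\mathbb E[\Gamma_tH_{t+r}\mid\mathcal G_{t-1}]\le\rho_1+C_1\mathbf 1\{\Sigma^+_t>M\}+\lambda(1+C_1)(\tilde\beta\Sigma_t^+)^q+\lambda C_q' .$$
Choose $q$ with $(1+C_1)\tilde\beta^q\le1/4$, then $\lambda$ with $\rho_1+\lambda C_q'<1$, then $M$ with $C_1\le\lambda M^q/4$.

In both cases we obtain, for some $\rho_2<1$,
$$|V_t\cdots V_{t+r-1}|\le\Gamma_t\quad(t_0\le t\le n-r),\qquad\mathbb E[\Gamma_tH_{t+r}\mid\mathcal G_{t-1}]\le\rho_2H_t.$$
Cut $[s,t)$ into blocks of length $r$ and a remainder. Let $\Gamma_{s,t}$ be the product of the $\Gamma$'s of the blocks and of the factors $C(1+|X_j|)$ of the remainder. It bounds $|V_s\cdots V_{t-1}|$ for $s\ge t_0$, and
$$\mathbb E[(1+X_t^2)\Gamma_{s,t}\mid\mathcal G_{s-1}]\le C\rho_2^{(t-s)/r}H_s.\tag{10}$$

**The score.** We have
$$\partial_a\hat S_n^{T}=\frac1{2n}\sum_{t<n}(1-X_t^2e^{-\hat g_t})\sum_{j=1}^tX^+_{t-j}\mathbf 1\{X_{t-j}\le T\}\,e^{-\hat y_{t-j}/2}\,V_{t-j+1}\cdots V_{t-1}.$$
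The terms with $t-j<t_0$ contribute $O(1/n)$, since $\sum_{t\ge t_0}(1+X_t^2)\Gamma_{t_0,t}<\infty$ a.s.

Each other term is bounded by $C(1+X_t^2)X_{t-j}^+\Gamma_{t-j+1,t}$. This is stationary in $t$, and its mean is at most $C\rho_2^{j/r}$ by (10). By the ergodic theorem, the terms with $j>J$ contribute at most $C\rho_2^{J/r}$ in the limit. The same bound applies to the series defining $\mu$.

The terms with $j\le J$ are dominated by the integrable sequence $C(1+X_t^2)\prod_{i=1}^J(1+|X_{t-i}|)$. The truncation affects a vanishing fraction of them. Without it they are continuous functions of $\theta$ and of finitely many coordinates of $(X,\hat y)$. Their averages therefore converge to their expectations at $(\theta^*,y^*)$. Let $J\to\infty$. ∎

For $|\eta|<1$ put
$$\epsilon_n(\eta)=\frac{1+\eta}\tau\Big(\frac{\mathcal E}{\log n}\Big)^{1/\nu}\ \text{ under \textbf{(TE)}},\qquad\epsilon_n(\eta)=n^{-(1-\eta)/\nu}\ \text{ under \textbf{(TP)}}.$$
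The second lemma says that the sample contains an episode which defeats all nearby filters with more leverage than this.

**Lemma 4.** *Assume **(TE)** or **(TP)**, and let $0<\eta<1$. There is a neighbourhood $\mathcal V$ of $\theta^*$ such that, a.s. for large $n$, we have $\hat S_n(\theta)>n$ for all $\theta\in\mathcal V$ with $a\le-\epsilon_n(\eta)$.*

*Proof.* Write $\epsilon=\epsilon_n(\eta)$. We first find constants $\iota,\varsigma>0$ and thresholds $x_0,\dots,x_{m-1}\ge0$, with $m=O(\log\log n)$, such that for large $n$:

- the event $\{X_{s+j}>x_j,\ j<m\}$ has probability at least $n^{-1+2\varsigma}$ given $\mathcal G_{s-1}$;
- on this event, $y_s\le\iota$ implies $y_{s+m}\le-(\log n)^2$, for all $\theta$ near $\theta^*$ with $a\le-\epsilon$.

Under **(TP)**, take $m=1$, $\iota=1$ and $x_0=n^{(1-\eta/2)/\nu}$.

Under **(TE)**, fix $\mathcal E'\in(\mathcal E,(1+\eta)^\nu\mathcal E)$. Choose an integer $K$ and a finite control leading from 0 strictly below $-K$, such that its energy plus $\sum_{l\ge K}v_l^\nu$ is less than $\mathcal E'$. By continuity, this control also leads from some $\iota>0$ below $-K$, for all $\beta$ near $\beta^*$.

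Append $v_K,\dots,v_{L-1}$, with $L=\lceil6\log\log n\rceil$, and then $(\log n)^2e^{-L/2}$. The resulting control $(u_j)$ ends below $-(\log n)^2$, and its energy is at most $\mathcal E'$ for large $n$. Put $x_j=u_j/\epsilon$. The second property follows by monotonicity.

For any $\eta'>0$ there is $c'>0$ such that $\mathbb P(X_0>x\mid\mathcal G_{-1})\ge c'\exp(-(1+\eta')(x/\tau)^\nu)$ for all $x\ge0$. So the event has conditional probability at least
$$(c')^m\,n^{-(1+\eta')\mathcal E'/((1+\eta)^\nu\mathcal E)}.$$
For small $\eta'$ this gives the first property.

Now suppose that $\hat S_n(\theta)\le n$. By (2), for large $n$ we have $\psi(Z_t)\le3n^2$ and $\hat y_t\le n^3$ for all $t<n$. Consider the following consecutive returns.

1. One return at most $-c_1$. After it, $\hat y\ge-K_0$.
2. Then $\lceil3\log n/\log(1/\bar\beta)\rceil$ returns in $[-M,M]$. If $\mathcal V$ is small enough, depending on $M$, (8) keeps $\hat y\ge-K_0$. By (9), $\hat y\le C_M$ at the end.
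3. Then $k_M$ positive returns, where $\bar\beta^{k_M}C_M\le\iota$. After them, $\hat y\le\iota$.
4. Then returns above $x_0,\dots,x_{m-1}$, and one return above 1.

At the last time, $Z_t^2\ge\exp((\log n)^2-\omega)$. This contradicts $\psi(Z_t)\le3n^2$.

The pattern does not depend on $\theta$ and has length $O(\log n)$. Each return in item 2 has conditional probability at least $1-C/M^2$. For large $M$, the whole pattern thus has conditional probability at least $n^{-1+\varsigma}$. Using disjoint blocks, it is absent from the sample with probability at most $\exp(-n^{\varsigma}/(C\log n))$. The Borel–Cantelli lemma concludes. ∎

The third lemma says that, with slightly less leverage, no episode makes the filter fall far.

**Lemma 5.** *Assume **(TE)** and let $0<\eta<1$. There are $K\ge K_0$ and a neighbourhood $\mathcal V$ of $\theta^*$ such that, a.s. for large $n$, we have $\min_{t\le n}\hat y_t(\theta)\ge-K$ for all $\theta\in\mathcal V$ with $a\ge-\epsilon_n(-\eta)$.*

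*Proof.* Fix $\mathcal E'\in((1-\eta)^\nu\mathcal E,\mathcal E)$. Choose $K\ge K_0$ and $\iota>0$ with $\mathcal E'+\iota^\nu<\mathcal E_K$. We claim that, for large $k$, no path of (7) with energy at most $\mathcal E'$ satisfies
$$z_0,\dots,z_{k-1}\in[-K,0],\qquad z_k\le-K.$$
If some $z_j\ge-\iota$, that point can be reached from 0 with energy at most $\iota^\nu$. This contradicts the definition of $\mathcal E_K$. Otherwise, choose $k_0$ with $(\beta^*)^{k_0}K\le\iota/2$. Any $k_0$ consecutive steps must then contain a control of size at least $(1-\beta^*)e^{-K/2}\iota/2$, so the energy exceeds $\mathcal E'$ for large $k$. This proves the claim. Fix such a $k$. By compactness, the claim remains true for all $\beta$ near $\beta^*$.

For $\lambda<1$ we have $\mathbb E\exp(\lambda\sum_{j<k}(X_j^+/\tau)^\nu)<\infty$. By the Borel–Cantelli lemma,
$$\max_{t\le n}\sum_{j<k}(X_{t+j}^+/\tau)^\nu\le(1+o(1))\log n\qquad a.s.$$
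So, for large $n$, any $k$ consecutive controls $u_t=\epsilon_n(-\eta)X_t^+$ with $t\le n$ have energy at most $\mathcal E'$.

Run (7) with these controls and the parameter $\beta$, from $z_0=\min(\hat y_0,0)$. Then $\hat y_t\ge z_t$ by monotonicity. For $t\le k$ we have $z_t>-K$ when $n$ is large, since $\epsilon_n(-\eta)\to0$. The claim extends this to all $t\le n$ by induction. ∎

*Proof of Theorem 3.* Lemma 3(a) gives $\hat S_n(\theta^*)\to S(\theta^*)$. So $\hat\theta_n\to\theta^*$ by Theorem 2. For large $n$ the estimator is interior and $\hat\gamma_n<0$. Hence
$$\partial_a\hat S_n(\hat\theta_n)=0,\qquad\ell_n=-\hat a_ne^{\hat\omega_n/2}.$$
As $\mu\ne0$, neither hypothesis of Lemma 3, with $T_n=\infty$, can hold along a subsequence of $(\hat\theta_n)$.

The failure of (a) gives $\hat a_n^-\max_{t<n}X_t^+>c_0$ for large $n$. Since $\mathbb EX_0^2<\infty$, the maximum is $o(\sqrt n)$ a.s. This proves part 1.

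Under **(TE)**, the failure of (b) and Lemma 5 give $\hat a_n<-\epsilon_n(-\eta)$ for large $n$. Lemma 4 gives $\hat a_n>-\epsilon_n(\eta)$. Letting $\eta\to0$ proves part 2. Part 3 is proved in the Appendix. ∎

### 3.3. Volatility forecasting

Let $\hat\theta_n^{\mathcal C}$ minimize the criterion over $\Theta\cap\mathcal C$. It has the same limit as $\hat\theta_n$, but the two forecasts behave very differently.

**Corollary 1.** *Assume the hypotheses of Theorem 3, and **(TE)** or **(TP)**. Let $\eta>0$ and $N=\lceil n^{1+\eta}\rceil$. Then, almost surely,*
$$\hat S_N(\hat\theta_n)\to\infty,\qquad\hat S_N(\hat\theta_n^{\mathcal C})\to S(\theta^*).$$

*Proof.* For small $\eta_1>0$ and large $n$ we have $\hat a_n\le-\epsilon_N(\eta_1)$. Under **(TE)** this follows from part 2 of Theorem 3. Under **(TP)** it follows from part 1, because $\max_{t<n}X_t\le n^{1/\nu+o(1)}$ a.s. Lemma 4 gives the first limit.

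Theorem 2 applied to $\Theta\cap\mathcal C$ gives $\hat\theta_n^{\mathcal C}\to\theta^*$. Lemma 3(a) gives the second limit. ∎

## 4. Applications

### 4.1. GARCH type, stochastic volatility and noisy data

Condition **(RU)** holds in each of the following cases.

*Volatility bounded below.* Let $X_t=\sigma_t\xi_t$ with $\sigma_t\ge\underline\sigma>0$. Suppose that the $\xi_t$ are iid, unbounded on both sides, and independent of $\sigma_t$ and the past. A run of length $k$ then has conditional probability at least $p^k$, with $p>0$. This covers GARCH, GJR-GARCH and finite regime switching models with such innovations.

*Log-normal stochastic volatility.* Let $X_t=e^{h_t/2}\xi_t$ and $h_{t+1}=\varrho h_t+\xi_t'$, with $0\le\varrho<1$. The pairs $(\xi_t,\xi_t')$ are iid Gaussian, with any correlation in $(-1,1)$. A run occurs if $\xi_t'\ge0$ and $\pm\xi_t\ge Me^{|h_0|/2}$ for $0\le t<k$. This has conditional probability $p(h_0)^k$, with $p(h_0)>0$.

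*Added noise.* Let $X_t=X_t'+s\xi_t'$ with $s>0$. Here $X'$ is stationary with $\mathbb E\log^+|X_0'|<\infty$, and $(\xi_t')$ is an independent standard Gaussian white noise. Then $\sup_{j\ge0}e^{-j/4}|X_j'|<\infty$ a.s. Given $X'$ and the past noise, a run has probability at least $\exp(-Ae^{k/2})$, with $A<\infty$ a.s.

In all these cases $\ell_n^+\to0$ a.s. under **(ST)** and **(SS)**. Theorem 3 needs a bounded conditional variance, so we claim no rate for GARCH or log-normal data.

### 4.2. The EGARCH(1,1) model with and without noise

Let $X_t'=\sigma_t\xi_t$ be the Gaussian EGARCH(1,1) process with $\theta_0=(0,\,0.97,\,-0.15,\,0.12)$. Its leverage is $0.03$. We observe $X_t=X_t'+s\xi_t'$ as above. Let $\Theta$ consist of the box (6) and the constant forecasts with $0.85\le\beta\le0.985$, all with $|\alpha|\le1$. Take $G=\mathbb R$.

**Proposition 1.** *If $s=0$, then $\hat\theta_n\to\theta_0$ and $\ell_n\to0.03$ a.s. If $0<s\le1$, then $\ell_n^+\to0$ a.s.*

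*Proof.* Put $h_t=\log\sigma_t^2$, so that $3.1<\mathbb Eh_0<3.2$. The function $\gamma_0z+\delta_0|z|$ is $0.27$-Lipschitz. Gaussian concentration gives
$$\log\mathbb Ee^{h_0-\mathbb Eh_0}\le\frac{0.27^2}{2(1-0.97^2)}<0.62 .$$
Moreover $X_0$ is a Gaussian scale mixture, so $\mathbb E\log X_0^2\ge\mathbb Eh_0-1.28$. Therefore $\log\mathbb EX_0^2-\mathbb E\log X_0^2<2$ for $s\le1$. The best constant forecast belongs to $\Theta$, so **(SS)** holds by Remark 1. For $s>0$, apply Theorem 2 and Section 4.1.

Let $s=0$. The solution $(h_t)$ is ergodic and has $\mathbb E\psi(Z_0)<1.28$. By (5) and Lemma 2 it is non-anticipative. Hence $e^{h_0}=\mathbb E[X_0^2\mid\mathcal G_{-1}]$.

A non-anticipative solution with finite risk then has risk $\frac12\mathbb E[e^{h_0-g_0}+g_0]$. This is minimal only for $g_0=h_0$. By Theorem 2, every limit point $\theta$ thus satisfies
$$\alpha-\alpha_0+(\beta-\beta_0)h_0+(\gamma-\gamma_0)\xi_0+(\delta-\delta_0)|\xi_0|=0\qquad a.s.$$
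As $h_0$ is non-degenerate and independent of $\xi_0$, we get $\theta=\theta_0$. ∎

### 4.3. A regime switching model with leverage

We now check all the hypotheses of Theorem 3 in an example. Let $X_t=(1+sR_t)^{1/2}\xi_t$ be stationary, with $R_t=\pm1$ and $0<s<1$. The $\xi_t$ are iid with unit variance, independent of $R_t$ and the past. They are Gaussian, or Student with $\nu>4$ degrees of freedom. Given everything up to time $t$, the regime $R_{t+1}$ has mean
$$\varrho R_t-\lambda\operatorname{sgn}\xi_t,\qquad\varrho,\lambda>0,\quad\varrho+\lambda<1.$$
So a positive return makes the calm regime more likely.

**Proposition 2.** *For small $s$ there is a compact set $\Theta$ for which the hypotheses of Theorem 3 hold. In the Gaussian case **(TE)** holds, with $\nu=2$ and $\tau^2=2(1+s)$. In the Student case **(TP)** holds.*

*Proof.* Given $\mathcal G_{-1}$, the law of $X_0$ is a mixture of two scalings of $\xi_0$, with weights bounded below. This gives the tail conditions, **(RU)**, and the last two parts of **(MC)**. By Theorem 1 we need only minimize $S$ on $\mathcal C$.

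Write $(\omega,a,b)=s(\omega',\delta'+\gamma',\delta'-\gamma')$. Let $\Theta$ correspond to a fixed compact box in $(\omega',\beta,\gamma',\delta')$ containing the minimizer found below in its interior. On $\mathcal C$, the Lipschitz coefficients of (3) on $[0,\infty)$ are at most $\bar\beta+Cs|\xi_t|$. These bounds are iid, with $L^4$ norm less than 1 for small $s$. So **(MC)** holds with $r=1$.

Put $F=g_0/s$. Differentiating (3) shows that $F$ and its gradient are bounded in $L^4$, and its Hessian in $L^2$, uniformly in $s$ and the parameters. As $s\to0$ they converge to those of the linear filter
$$F^0=\omega'+\sum_{j\ge1}\beta^{j-1}(\gamma'\xi_{-j}+\delta'|\xi_{-j}|).$$
We have $2S=\mathbb E[(1+sR_0)e^{-sF}+sF]$ and $\mathbb ER_0=0$. Hence $(2S-1)/s^2$ converges in $C^2$ to $Q=\mathbb E[(F^0)^2/2-R_0F^0]$.

Put $m=\mathbb E|\xi_0|$. Then $\mathbb E[R_0\xi_{-j}]=-\lambda m\varrho^{j-1}$ and $\mathbb E[R_0|\xi_{-j}|]=0$, so
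$$Q=\frac{(\mathbb EF^0)^2}2+\frac{\gamma'^2+(1-m^2)\delta'^2}{2(1-\beta^2)}+\frac{\lambda m\gamma'}{1-\beta\varrho}.$$
On $\{\delta'\ge|\gamma'|\}$ and for fixed $\beta$, the minimum of $Q$ is a negative multiple of $(1-\beta^2)/(1-\beta\varrho)^2$. So $Q$ has a unique minimizer, given by
$$\mathbb EF^0=0,\qquad\beta=\varrho,\qquad\delta'=-\gamma'=\lambda m/(2-m^2).$$
There the Hessian along the face $\delta'=-\gamma'$ is positive definite, and the inward derivative is positive. These properties persist for small $s$, which gives **(BD)** and **(LV)**.

Finally, by Lemma 3 we may take $c=2S(\theta^*)-1-\mathbb E\log X_0^2$. This stays bounded as $s\to0$, while $\gamma,\delta\to0$ uniformly on $\Theta$. So (5) holds on $\Theta$ for small $s$. ∎

## Appendix: the Weibull limit under (TP)

Let $\kappa_s=\kappa_\pm$ according to the sign of $X_{s+1}$, and put
$$M_n=\max_{s<n}X_se^{-y_s^*/2}/\kappa_s,\qquad\hat\epsilon=-\hat a_n .$$
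Part 3 of Theorem 3 follows from the two limits
$$\mathbb P(M_n\le xn^{1/\nu})\to\exp\Big(-x^{-\nu}\,\mathbb E[\tau_0e^{-\nu y_0^*/2}]\sum_\pm p_\pm\kappa_\pm^{-\nu}\Big),\qquad\frac{\hat\epsilon M_n}{\log n}\xrightarrow{\mathbb P}1.\tag{11}$$

**Step 1: the law of $M_n$.** We use the Poisson limit theorem of Freedman (1974). Consider an array of adapted events whose successive conditional probabilities are uniformly small and have a sum converging in probability to a constant $L$. The number of events that occur is then asymptotically Poisson with mean $L$.

Take $\mathcal H_s=\mathcal G_s\vee\sigma(\operatorname{sgn}X_{s+1})$ and $A_s=\{X_se^{-y_s^*/2}>\kappa_sxn^{1/\nu}\}$. Let $\tau_s$ be the shift of $\tau_0$. As $y_s^*\ge0$, **(TP)** gives, uniformly in $s$,
$$\mathbb P(A_s\mid\mathcal H_{s-1})=(1+o(1))\,\frac{\mathbf 1\{X_s>0\}}{p_+}\,\frac{\tau_se^{-\nu y_s^*/2}}{nx^\nu}\sum_\pm p_\pm\kappa_\pm^{-\nu}.$$
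The ergodic theorem yields the first limit in (11).

**Step 2: removing the large returns.** Fix $0<\eta'<\kappa_+/10$ and put $\eta=\eta'/20$. Call $s<n$ a *large time* if $X_s>T_n=n^{(1-\eta)/\nu}$.

We consider only the parameters $(\hat\omega_n,\hat\beta_n,-\epsilon,\hat b_n)$ with $0\le\epsilon\le\epsilon_n(\eta/2)$, and regard the criteria as functions of $\epsilon$. For large $n$ these parameters lie in $\Theta$. By Lemma 4 and part 1 of Theorem 3, $\hat\epsilon$ lies in this range and $\hat\epsilon\ge n^{-1/\nu-\eta}$.

Write $\tilde y_t$ and $\tilde S_n$ for the filter and the criterion truncated at $T_n$. Since $\epsilon T_n\to0$, Lemma 3(a) and the mean value theorem give, uniformly,
$$\tilde S_n(\epsilon)-\tilde S_n(\epsilon')=(\mu+o(1))(\epsilon'-\epsilon).\tag{12}$$
Below, $\zeta$, $t_0$ and $\Gamma_{s,t}$ are those of case (a) of Lemma 3.

Let $w=\lceil(\log n)^2\rceil$. To each large time $s$ attach the window $I_s=\{s+1,\dots,s+3w\}$. With probability tending to one:

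- there are at most $n^{2\eta}$ large times, all in $(3w,n-3w)$, and $\max_{t<n}|X_t|\le n$;
- at each large time, $\Sigma_s\le n^{2\eta}$, and $n^{-2\eta}\le|X_t|\le n^{2\eta}$ for all $t\in I_s$;
- any $w$ consecutive times of the sample contain a return at most $-c_1$;
- $\Gamma_{s,t}\le n^{-10}$ whenever $0\le s\le t-w$ and $t\le n$.

The first two follow from union bounds, using $\mathbb P(X_s>T_n\mid\mathcal G_{s-1})\le Cn^{\eta-1}$, Markov's inequality and the bounded density. The last two follow from **(MC)** and (10). We work on this event. On it, no window contains a large time.

The filters $\hat y$ and $\tilde y$ agree up to the first large time. After a large time $s$, a return at most $-c_1$ brings $\hat y$ above $-K_0$ by time $s+w+1$. By (8) and (9), both filters then stay above $-\zeta$ from time $s+2w$ to the next large time. So do all orbits started between them at time $s+2w$.

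Thus, if $\hat y_t\le n^3$ on $I_s$, we have $|\hat y_t-\tilde y_t|\le n^{-6}$ from the end of $I_s$ up to and including the next large time, or up to the end of the sample. Inside the windows, the terms of $n\tilde S_n$ are $O(n^{4\eta})$. Therefore, if $\hat y_t\le n^3$ on all windows,
$$n\hat S_n(\epsilon)=n\tilde S_n(\epsilon)+\frac12\sum_{s\text{ large}}\ \sum_{t\in I_s}\big(X_t^2e^{-\hat g_t}+\hat g_t\big)+O(n^{7\eta}).\tag{13}$$
The bound $\hat y_t\le n^3$ holds at $\hat\epsilon$, by (2). Whenever it holds on the windows before a large time $s$, we have $\hat y_{s+1}=-d_s\log n+o(1)$, where
$$d_s=\big(\epsilon X_se^{-\tilde y_s/2}-\hat\beta_n\tilde y_s\big)/\log n .$$

**Step 3: the depth of the falls.** Telescoping the two recursions gives, at large times,
$$|\tilde y_s-y_s^*|\le\|\theta-\theta^*\|\,U_s+o(1),\qquad U_s=C\sum_{j<s}\Gamma_{j+1,s}\,(|X_j|+y_j^*).$$
The variable $U_s$ is stationary, $\mathcal G_{s-1}$-measurable, and finite by (10). For $\iota,A>0$,
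$$\mathbb P\big(\exists s<n:\ X_s>\iota n^{1/\nu},\ U_s+y_s^*>A\big)\le C\iota^{-\nu}\,\mathbb P(U_0+y_0^*>A).$$
So $y_s^*=O_{\mathbb P}(1)$ and $\tilde y_s-y_s^*=o_{\mathbb P}(1)$, uniformly over the times with $X_s>\iota n^{1/\nu}$. At the other large times, $d_s\le C(\iota\epsilon n^{1/\nu}+1)/\log n$. Letting $\iota\to0$ and using Step 1, we obtain, uniformly in $\epsilon$,
$$\max_{s\text{ large}}\frac{d_s}{\kappa_s}=(1+o_{\mathbb P}(1))\frac{\epsilon M_n}{\log n}+o_{\mathbb P}(1).\tag{14}$$

**Step 4: deep falls cost too much.** Suppose that, at $\hat\epsilon$, some large time has $d_s\ge\kappa_s+\eta'$.

If $\kappa_s=\kappa_-$, the term of index $s+1$ in (13) is at least $n^{\kappa_-+\eta'-5\eta}$. Otherwise $\kappa_s=2/\nu$ and $X_{s+1}\ge n^{-2\eta}$. Then
$$\hat y_{s+2}\le-\hat\epsilon X_{s+1}e^{-\hat y_{s+1}/2}\le-n^\eta,$$
and the term of index $s+2$ is larger still.

By (2), every other term in the windows is at least $-C\log n$. By (12), $n(\tilde S_n(0)-\tilde S_n(\hat\epsilon))\le n^{\kappa_-+\eta}$. Since $\hat S_n(0)=\tilde S_n(0)$, we get $\hat S_n(\hat\epsilon)>\hat S_n(0)$, which is impossible. Hence, by (14),
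$$\hat\epsilon M_n/\log n\le1+\eta'/\kappa_++o_{\mathbb P}(1).$$

**Step 5: shallow falls cost little.** Let $\epsilon'=(1-2\eta'/\kappa_+)\log n/M_n$. With probability tending to one, $\epsilon'$ lies in the range of Step 2, and (14) gives $d_s\le\kappa_s-\eta'$ for all large times $s$ and all $\epsilon\le\epsilon'$. We go through the windows in order.

Put $L=(\kappa_+-\eta')\log n+1$. As $\kappa_+\le2/\nu$, we have $\epsilon n^{2\eta}e^{L/2}\to0$. By (8), a filter above $-L$ stays above $-L$ for the rest of the window.

If $X_{s+1}>0$, then $\hat y_{s+1}\ge-L$. If $X_{s+1}<0$, then
$$\hat y_{s+2}\ge\min_y\big(\hat\beta_ny+\hat b_nn^{-2\eta}e^{-y/2}\big)\ge-5\eta\log n\ge-L.$$
In both cases $\hat y_t\ge-(\kappa_--\eta')\log n-1$ on all of $I_s$.

By (9), it follows that $\hat y_t\le Cn^{2\eta+(\kappa_--\eta')/2}\le n^3$ on $I_s$. This allows us to pass to the next window. Each term in a window is $O(n^{\kappa_--\eta'+4\eta})$, so (13) gives
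$$n\hat S_n(\epsilon)=n\tilde S_n(\epsilon)+o(n^{\kappa_-}),\qquad\text{uniformly in }\epsilon\le\epsilon'.$$

Suppose that $\hat\epsilon\le(1-3\eta'/\kappa_+)\log n/M_n$. Then, by (12),
$$n\big(\hat S_n(\hat\epsilon)-\hat S_n(\epsilon')\big)\ge(\mu+o(1))\,\frac{\eta'}{\kappa_+}\,\frac{n\log n}{M_n}-o(n^{\kappa_-}).$$
As $M_n=O_{\mathbb P}(n^{1/\nu})$, the right side is positive with probability tending to one. This contradicts the minimality of $\hat\epsilon$. Hence $\hat\epsilon M_n/\log n\ge1-3\eta'/\kappa_+$ with probability tending to one.

Letting $\eta'\to0$ in Steps 4 and 5 proves the second limit in (11). ∎
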